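\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{op}{Open Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\textnormal{loss}}
\newcommand{\SC}{\textnormal{SC}}

\title{Deep Linear Networks and Congestion Games:\\ From Local Minima to Wardrop Equilibria in One Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear neural network with non-negative normalized weights can be viewed as a road network that carries traffic from inputs to outputs. Vesseron, Redko and Laclau showed that, for losses given by powers of the outputs, local minima are Wardrop equilibria of the resulting congestion game. In this paper, we prove their theorem in a few lines by differentiating a function of one variable. As in the original proof, minimality refers to the matrix that the network computes. We also settle the stronger reading in which minimality refers to the individual weights, which that proof does not cover. This reading is true for two outputs and false for three or more, even for strict local minima.
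\end{abstract}

\section{Introduction}
Linear deep neural networks (DNNs) are a standard test case for the theory of loss surfaces, since they compute simple functions and yet lead to non-convex training problems. Vesseron, Redko and Laclau \cite{VRL} proposed to study them through game theory. When the weights leaving each unit are non-negative and sum to one, they describe how traffic splits at that unit, and the loss becomes the total cost of a congestion game. The main theorem of \cite{VRL} says that, for power losses, a local minimum is a Wardrop equilibrium: no traveller has a cheaper route. Its proof uses four lemmas and two cited results to write one variational inequality for local minima and another for equilibria, and then to match the two.

In this paper, we give a direct proof. If a traveller has a cheaper route, we move a little traffic onto it, and the loss falls at a rate proportional to the saving. We then examine the meaning of ``local''. The proof in \cite{VRL} works with the product of the weight matrices, although the statement could also be read as referring to the weights themselves. We show that this second reading is false in general, so the theorem cannot be strengthened in that way, and we prove it for networks with two outputs.

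Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 gives the short proof, followed by the two results on weights, which the short proof does not use. Section 5 raises a question about training.

\section{Related work}
We draw on two lines of research, one on loss surfaces and one on traffic equilibria.

\paragraph{Loss surface of linear DNNs}
For unconstrained weights, Kawaguchi \cite{Kaw} proved that local minima of the squared loss are global under conditions on the data. Laurent and von Brecht \cite{LvB} gave an elementary proof for all differentiable convex losses, provided the input or the output layer is the thinnest. Their result does not cover the constrained weights studied here, but in Theorem \ref{thm:binary} we borrow their idea of perturbing a local minimum without changing the product. It is known that a parametrization can create local minima at points where it is not an open map \cite{NR,LKB}. Our counterexample is an instance of this phenomenon. It is guided by the description of stochastic factorizations through nested polytopes, for which see \cite{MSS}.

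\paragraph{Congestion games and DNNs}
The closest work is \cite{VRL}, to which the game and the theorem are due, and we know of no later proof of that theorem. Testing optimality by shifting flow between two routes is classical, and so is the fact that optima and equilibria coincide when all costs are monomials of one degree \cite{BMW,DS}. A transfer of flow, the corresponding gradient formula and a padding construction like ours also occur within the lemmas of \cite{VRL}. We claim none of these ingredients as new. The simplification is that, applied directly to the definition of an equilibrium, they make the rest of the original argument unnecessary. To our knowledge, Theorems \ref{thm:counter} and \ref{thm:binary} are new.

\section{Background knowledge}
We recall the network and the game that \cite{VRL} attaches to it.

\paragraph{Deep Neural Networks}
A fully connected linear DNN has layers $0,\dots,L$ of widths $n_0=d,n_1,\dots,n_L=C$ and weights $W=(w^{(1)},\dots,w^{(L)})$. The entry $w^{(l)}_{uv}$ is the weight of the edge from unit $v$ of layer $l-1$ to unit $u$ of layer $l$. The network maps $x\in\R^d$ to $b(W)x$, where
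\[ b(W)=w^{(L)}\cdots w^{(1)}. \]
It is trained on a sample $\{(x^j,y^j)\}_{j=1}^M$, and it pays $\ell(\xi,y^j_k)$ when its $k$th output on $x^j$ equals $\xi$. We call a matrix \emph{stochastic} if it is non-negative and each of its columns sums to one.

\paragraph{Congestion Games}
The game is non-atomic in the sense of \cite{RT}. Each input $i$ hosts a population of mass one. Its members choose a path through the network to some output $k$, and then cross $M$ further edges $e^1_k,\dots,e^M_k$ to a common sink. Only these last edges have a cost. Population $i$ uses $e^j_k$ at rate $x^j_i$, and the price per unit of use is $\ell(\xi,y^j_k)/\xi$, where $\xi$ is the total use of the edge. At $\xi=0$ the price is defined by continuity.

An \emph{action distribution} $z$ divides each population among its paths. Its social cost $\SC(z)$ is the total amount paid. It is a \textbf{Wardrop equilibrium} if every path of positive mass is a cheapest path for its population.

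\section{Main contributions}
We first state the assumptions and write the loss and the path costs in the same variables. We then prove the theorem and discuss its scope.

\subsection{Problem setup}
We work under the following assumptions.
\begin{enumerate}[leftmargin=1.2cm]
\item[\textbf{A1}.] Every matrix $w^{(l)}$ is stochastic.
\item[\textbf{A2}.] Every sample $x^j$ is non-negative.
\item[\textbf{A3}.] Every hidden layer has at least $C$ units.
\item[\textbf{A4}.] $\ell(\xi,y^j_k)=A^j_k\xi^\beta$ with $A^j_k\ge0$ and $\beta>1$, and $\loss(W)=f(b(W))$, where
\begin{equation}\label{eq:f}
f(b)=\sum_{j,k}A^j_k\,(bx^j)_k^{\beta}.
\end{equation}
\end{enumerate}
These are the assumptions of \cite[Theorem 1]{VRL}, except that $A^j_k>0$ and $\beta\ge2$ are required there. In \textbf{A1} it is the weights \emph{leaving} a unit that sum to one, as in the appendix of \cite{VRL}.

Given an action distribution, let $b_{ki}$ be the mass of population $i$ that goes to output $k$. The total use of $e^j_k$ is then $(bx^j)_k$, so every path from $i$ to $k$ costs
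\begin{equation}\label{eq:c}
c_{ki}(b)=\sum_j x^j_i\,A^j_k\,(bx^j)_k^{\beta-1}.
\end{equation}
The weights define an action distribution $z_W$ in which the mass of a path is the product of its weights. By the rule for multiplying matrices, the matrix $(b_{ki})$ of $z_W$ is $b(W)$.

Let $B$ be the set of all matrices $b(W)$ allowed by \textbf{A1}. We call $W$ a \emph{local minimum of the loss} if $b(W)$ is a local minimum of $f$ on $B$. This is the notion used in the appendix of \cite{VRL}, where the loss is regarded as a function on $B$ and the last step of the proof starts from exactly this hypothesis. Minimality with respect to the entries of $W$ is treated in Section \ref{sec:weights}.

\subsection{Analysis of linear DNNs}
We can now prove the main theorem of \cite{VRL}.

\begin{theorem}\label{thm:main}
Assume A1--4. If $W$ is a local minimum of the loss, then $z_W$ is a Wardrop equilibrium.
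\end{theorem}
\begin{proof}
Every stochastic $C\times d$ matrix lies in $B$. Indeed, by \textbf{A3} we may pad it with zero rows to form $w^{(1)}$, and let each hidden unit $v$ send all its weight to unit $\min(v,C)$ of the next layer.

Let $b=b(W)$. Suppose that $z_W$ uses a path from input $i$ to output $k$, so that $b_{ki}>0$, and let $k'$ be any other output. For $0\le t\le b_{ki}$, form $b^t$ from $b$ by moving mass $t$ from entry $(k,i)$ to entry $(k',i)$. This matrix is stochastic, so it lies in $B$. On the sample $x^j$, the move lowers output $k$ and raises output $k'$ by $tx^j_i$. Local minimality, \eqref{eq:f} and \eqref{eq:c} therefore give
\[
0\le\frac{d}{dt}f(b^t)\Big|_{t=0^+}=\beta\,\bigl(c_{k'i}(b)-c_{ki}(b)\bigr).
\]
Hence no path from $i$ is cheaper than the one used.
\end{proof}

The two corollaries drawn from this theorem in \cite{VRL}, and its converse, also need no results from game theory. Since $\xi^\beta$ lies above its tangents, any stochastic $b$ and $b'$ satisfy
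\begin{equation}\label{eq:tangent}
f(b')\ge f(b)+\beta\sum_{k,i}c_{ki}(b)\,(b'_{ki}-b_{ki}).
\end{equation}

\begin{corollary}\label{cor:global}
Assume A1--4. Every Wardrop equilibrium minimizes the social cost, that is, the price of anarchy is one. Moreover, the following are equivalent: $W$ is a local minimum of the loss; $z_W$ is a Wardrop equilibrium; $W$ is a global minimum.
\end{corollary}
\begin{proof}
An action distribution $z$ with matrix $b$ has $\SC(z)=\sum_{k,i}b_{ki}c_{ki}(b)=f(b)$. If $z$ is an equilibrium, then column $i$ of $b$ is supported on the outputs $k$ that minimize $c_{ki}(b)$. The sum in \eqref{eq:tangent} is then non-negative, so $b$ minimizes $f$ over all stochastic matrices. This proves the first claim and shows that $W$ is a global minimum when $z_W$ is an equilibrium. Global minima are local minima, and Theorem \ref{thm:main} closes the cycle.
\end{proof}

\subsection{Local minima in the weights}\label{sec:weights}
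We call $W$ a \emph{weight-local minimum} if $\loss(W')\ge\loss(W)$ for all weights $W'$ that satisfy \textbf{A1} and are close enough to $W$. By continuity, every local minimum of the loss is weight-local. The converse is not addressed in \cite{VRL}. It does not follow from the padding construction, which may realize a matrix near $b(W)$ by weights far from $W$. In fact, it fails.

\begin{theorem}\label{thm:counter}
Let $C\ge3$, $L\ge2$ and $\beta>1$, and fix any hidden widths satisfying A3. With $d=C!$ inputs, there are positive samples, coefficients $A^j_k>0$ and a weight-local minimum $W^*$ such that $z_{W^*}$ is not a Wardrop equilibrium. If $L=2$ and $n_1=C$, this minimum is strict.
\end{theorem}

The proof is in the Appendix. The smallest instance has $C=3$, $L=2$, $\beta=2$ and
\[
x^1=(1,1,2,2,3,3),\qquad x^2=(2,3,1,3,1,2),\qquad x^3=(3,2,3,1,2,1),
\]
with $A^j_j=2/3$ and $A^j_k=2/9$ for $k\ne j$. The weights
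\[
w^{(1)}=\begin{pmatrix}0&0&0&0&1&1\\0&1&0&1&0&0\\1&0&1&0&0&0\end{pmatrix},
\qquad
w^{(2)}=\frac12\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}
\]
form a strict weight-local minimum with loss $45$. Sending each input $i$ to the output $k$ with $x^k_i=1$ gives the smaller loss $124/3$. At the local minimum, each hidden unit serves two populations that agree on the worst output and disagree on the best one. Neither gains by switching to another hidden unit, and their opposite preferences hold the shared unit in place.

With two outputs, no such obstruction exists.

\begin{theorem}\label{thm:binary}
Assume A1--4 and $C=2$. If $W$ is a weight-local minimum, then $z_W$ is a Wardrop equilibrium, and hence $W$ is a global minimum.
\end{theorem}

This is also proved in the Appendix. The case $C=1$ is trivial, since all paths of a population then cost the same. Thus Theorem \ref{thm:main} extends to weight-local minima, for all networks and data, exactly when $C\le2$.

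\begin{remark}
Let $C=2$, let the labels be one-hot, and let each $x^j$ have coordinate sum one. The two outputs then sum to one, so the squared error is twice the square of the wrong output. This loss satisfies A4 with $\beta=2$ and $A^j_k\in\{0,2\}$. By Theorem \ref{thm:binary}, the result of \cite[Corollary 3]{VRL} on binary classification therefore holds for weight-local minima too.
\end{remark}

\section{Open problems}
Theorem \ref{thm:counter} shows that width does not remove suboptimal weight-local minima. It does not say whether training is likely to find them.

\begin{op}
Fix $C\ge3$, the depth, the sample and the loss. Start projected gradient descent from uniformly random stochastic weights. For suitable step sizes, does the probability of converging to a Wardrop equilibrium tend to one as the hidden widths grow?
\end{op}

\newpage
\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:counter}}
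\begin{proof}
\emph{Construction.} Index the inputs by the permutations $\pi$ of $\{1,\dots,C\}$, and take the $C$ samples given by $x^j_\pi=\pi(j)$. Write $V=w^{(1)}$ and $U=w^{(L)}\cdots w^{(2)}$, so that $b(W)=UV$.

Let $V^*$ send input $\pi$ entirely to the unit $v_\pi=\pi^{-1}(C)$. For $v\le C$, let column $v$ of $U^*$ be uniform on the outputs other than $v$. Let any further columns be uniform on all outputs. The padding construction of Theorem \ref{thm:main}, applied to layers $1,\dots,L$, realizes $U^*$, and this defines $W^*$. Put $b^*=U^*V^*$. No row of $b^*$ vanishes, so $(b^*x^j)_k>0$ and we may set
\[
A^j_k=(1+\delta_{jk})\,(b^*x^j)_k^{1-\beta}>0,
\]
where $\delta_{jk}$ is the Kronecker symbol. By \eqref{eq:c},
\begin{equation}\label{eq:rank}
c_{k\pi}(b^*)=\sum_j\pi(j)(1+\delta_{jk})=\pi(k)+\frac{C(C+1)}2 .
\end{equation}
Since $C\ge3$, population $\pi$ sends positive mass to the output $\pi^{-1}(2)$, although the output $\pi^{-1}(1)$ is cheaper. So $z_{W^*}$ is not an equilibrium.

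\emph{Minimality.} Let $g(b)=\sum_{k,\pi}\pi(k)\,b_{k\pi}$. Insert \eqref{eq:rank} into \eqref{eq:tangent}. The constant term drops out because columns sum to one, which leaves
\begin{equation}\label{eq:lin}
f(UV)-f(b^*)\ge\beta\,\bigl(g(UV)-g(b^*)\bigr).
\end{equation}
We have $g(UV)=\sum_{\pi,v}V_{v\pi}\,r_\pi(v)$, where $r_\pi(v)=\sum_k\pi(k)U_{kv}$. At $U=U^*$,
\[
r_\pi(v)=\frac C2+\frac{C-\pi(v)}{C-1}\quad(v\le C),\qquad r_\pi(v)=\frac{C+1}2\quad(v>C).
\]
Thus $v_\pi$ is the unique minimizer of $r_\pi$. By continuity, this remains true for all $\pi$ when $W$ is close to $W^*$.

For $v\le C$, there are $(C-1)!$ permutations with $\pi(v)=C$. Among them, $\pi(k)$ has mean $C$ if $k=v$ and mean $C/2$ otherwise, so
\begin{equation}\label{eq:count}
\sum_{\pi:\,v_\pi=v}\pi(k)=\frac{C!}2\,(1+\delta_{kv}).
\end{equation}
For $W$ close to $W^*$, it follows that
\begin{equation}\label{eq:chain}
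g(UV)\ \ge\ \sum_\pi r_\pi(v_\pi)\ =\ \frac{C!}2\sum_{v\le C}(1+U_{vv})\ \ge\ \frac{C\cdot C!}2 .
\end{equation}
Both inequalities are equalities at $W^*$, so the right-hand side is $g(b^*)$. By \eqref{eq:lin}, $W^*$ is a weight-local minimum.

\emph{Strictness.} Let $L=2$ and $n_1=C$, and suppose that a nearby $W=(V,U)$ has the same loss as $W^*$. Then \eqref{eq:lin} and \eqref{eq:chain} hold with equality. The first equality in \eqref{eq:chain} forces $V=V^*$. Since $\xi^\beta$ is strictly convex and all $A^j_k$ are positive, equality in \eqref{eq:lin} forces $UV^*x^j=U^*V^*x^j$ for all $j$. By \eqref{eq:count}, $(V^*x^j)_v=\frac{C!}2(1+\delta_{jv})$, so the vectors $V^*x^j$ form a basis of $\R^C$. Hence $U=U^*$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:binary}}
\begin{proof}
Let $b=b(W)$. We drop the layer index on weights and say that $v$ \emph{feeds} $u$ if $w_{uv}>0$. Set $h=1$ at output $1$ and $h=0$ at output $2$, and propagate backwards by $h_v=\sum_uw_{uv}h_u$. At an input $i$, this gives $b_{1i}=h_i$ and $b_{2i}=1-h_i$. Set $\gamma_i=c_{1i}(b)-c_{2i}(b)$ at the inputs, and propagate forwards by $\gamma_u=\sum_vw_{uv}\gamma_v$. Then $\gamma_v=\sum_ip_{vi}\gamma_i$, where $p_{vi}\ge0$ is the total weight of the paths from $i$ to $v$. Call $v$ positive or negative according to the sign of $\gamma_v$. The distribution $z_W$ is an equilibrium exactly when every input $v$ satisfies
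\begin{equation}\label{eq:sign}
\gamma_v>0\ \Rightarrow\ h_v=0,\qquad \gamma_v<0\ \Rightarrow\ h_v=1.
\end{equation}
Let $r\in\{0,\dots,L-1\}$ be the smallest index such that $h$ is non-constant on each of the layers $r+1,\dots,L$.

\emph{Step 1: at any weight-local minimum, \eqref{eq:sign} holds on layer $r$.}
Suppose that $v$ feeds $u$, and move weight $t$ from the edge $v\to u$ to another edge $v\to u'$. Each $h_i$ changes by $tp_{vi}(h_{u'}-h_u)$. The derivative of the loss at $t=0^+$ is therefore $\beta\gamma_v(h_{u'}-h_u)$, and it must be non-negative. So positive units feed only minimizers of $h$ on the next layer, and negative units feed only maximizers.

On the layers after $r$, no unit is both a minimizer and a maximizer. A unit there that is fed by a positive unit is thus fed by no negative unit, and is itself positive. Consequently, every path of positive weight from a positive unit $v$ of layer $r$ ends at the output that minimizes $h$. This gives $h_v=0$. The argument for negative units is symmetric.

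\emph{Step 2: if $r\ge1$, then $\gamma_i=0$ at every input.}
By the choice of $r$, the function $h$ equals a constant $\eta$ on layer $r$. It then equals $\eta$ on all earlier layers, whatever the stochastic matrices $w^{(1)},\dots,w^{(r)}$ are. Changing these matrices therefore preserves $h$, $r$, $b$, the loss and the input values $\gamma_i$. In particular, a small enough change yields another weight-local minimum.

Suppose that $\gamma_{i_0}\ne0$ for some input $i_0$. By \textbf{A3}, there are stochastic matrices $\bar w^{(1)},\dots,\bar w^{(r)}$ that route $i_0$ through the first unit of each of the layers $1,\dots,r$, and all other inputs through the second. Replace $w^{(l)}$ by $(1-t)w^{(l)}+t\bar w^{(l)}$ for $l\le r$, and let $v$ be the first unit of layer $r$. Then $\gamma_v$ is a polynomial in $t$ that equals $\gamma_{i_0}$ at $t=1$, so it is non-zero for all small $t>0$. Fix such a $t$ for which the weights are still a weight-local minimum.

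By symmetry between the outputs, we may assume $\gamma_v>0$. Step 1 gives $\eta=0$, so the first row of $b$ vanishes. By \eqref{eq:c}, $c_{1i}(b)=0$, and hence $\gamma_i\le0$ at every input. This contradicts $\gamma_v=\sum_ip_{vi}\gamma_i>0$.

The inputs thus satisfy \eqref{eq:sign}, by Step 1 if $r=0$ and by Step 2 otherwise. So $z_W$ is an equilibrium, and $W$ is a global minimum by Corollary \ref{cor:global}.
\end{proof}

\end{document}
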